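# Sharp condition number thresholds for solving bound-constrained nonlinear systems inside the box

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when a system of $n$ equations with a root in the cube $[-1,1]^n$ can be solved efficiently by evaluating it only in the cube. The normalized Jacobian has a fixed Lipschitz constant and uniform condition number $\kappa$, cost is the number of evaluations, and $n$ is large. If $\kappa$ is measured on the cube, the threshold is asymptotically $\ln\kappa=2\pi/\sqrt n$. Below it, an interior Newton algorithm started at the centre reaches quadratic convergence in $O(\ln n)$ steps. Above it, every deterministic or randomized method needs exponentially many evaluations in the worst case just to halve the residual. If $\kappa$ is measured on the whole space, the threshold for polynomial cost is $\ln\kappa=\pi/\ln n$, and for fixed $\kappa$ the optimal cost is $\exp(n\,e^{-(\pi+o(1))/\ln\kappa})$, where $o(1)$ refers to $\kappa\to1$. Newton's method solves all our hard examples in two steps by leaving the cube once.

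**Key words:** nonlinear equation; bound constraints; interior points; global convergence; evaluation complexity

## 1 Introduction

We study the problem

$$F(x)=0,\qquad x\in\Omega=\{x\mid l\le x\le u\},\tag{1.1}$$

where $F$ is a continuously differentiable map from a neighbourhood of $\Omega\subseteq\mathbf R^n$ to $\mathbf R^n$, $n\ge2$, and the bounds $l_i<u_i$ may be infinite. We call a method *feasible* if it evaluates $F$ and its derivatives only in $\Omega$. The trust region interior point algorithm of Jia and Zhu [7] is feasible, as are those in [1] and [10]. Their global convergence theorems concern stationary points of $f=\frac12\|F\|^2$, whereas (1.1) asks for a root.

Without bounds, regularity closes this gap. If $F'$ is Lipschitz and has a bounded inverse, a damped Newton method finds the root at a rate independent of $n$ [13]; lower bounds for unconstrained methods are given in [14]. We ask how much regularity a feasible method needs. Suppose that $\Omega$ contains a root and that, for $X=\Omega$ or $X=\mathbf R^n$,

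$$e^{-\varepsilon/2}\|v\|\le\|F'(x)v\|\le e^{\varepsilon/2}\|v\|,\qquad \|F'(x)-F'(y)\|\le L\|x-y\|\tag{1.2}$$

for all $x,y\in X$ and $v\in\mathbf R^n$. Norms are Euclidean. Up to multiplying $F$ by a constant, the first condition says that $\kappa=\sup_X\|F'\|\cdot\sup_X\|(F')^{-1}\|$ is at most $e^\varepsilon$. For small $\varepsilon$ the Jacobian is nearly orthogonal, but it may rotate a great deal across the box.

Our main result, Theorem 5.2, treats $\Omega=[-1,1]^n$ with $L$ fixed and $n$ large.

- For $X=\Omega$, the cost of feasible methods jumps from at most logarithmic to exponential in $n$ at $\varepsilon=(2\pi+o(1))/\sqrt n$.
- For $X=\mathbf R^n$, it jumps from at most logarithmic to superpolynomial at $\varepsilon=(\pi+o(1))/\ln n$. For small fixed $\varepsilon$, the logarithm of the cost is $ne^{-(\pi+o(1))/\varepsilon}$.

Thus no fixed condition number greater than one lets a feasible method match the unconstrained guarantee. The positive half rests on a convergence theorem for arbitrary boxes. If $w$ is the shortest side, the radius of convergence is at least $R=(\pi-o(1))w/\varepsilon$, provided $\varepsilon\ln(2+LR)\to0$. The classical radius for Newton's method is of order $1/L$.

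Exponential lower bounds are known for equations with no regularity assumption on the Jacobian [4], and hiding information in a random direction is a standard device [11]. Maps of small distortion go back to John [8]. Gutlyanskiĭ and Martio [2] showed that logarithmic spirals are extremal for their rotation in the plane. Kalton [9] proved the sharp bound $C\varepsilon(1+\ln n)$ for their distance from an isometry on a ball. Bent strips and spirals are familiar examples in that subject. Our contribution is to prove bending and rotation estimates with exact leading constants, uniformly in the dimension and up to the boundary, and to show that they determine the complexity of (1.1).

Section 2 states the algorithm. Section 3 proves the geometric estimates and the convergence of the algorithm. Section 4 gives feasible methods for larger condition numbers. Section 5 constructs the hard problems and completes the main theorem.

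## 2 Algorithm

Let $\Pi$ be the projection onto $\Omega$. The algorithm uses a point $x_0\in\operatorname{int}(\Omega)$, a damping parameter $\alpha\in(0,1)$ and the constant $L>0$ in (1.2).

**Algorithm 2.1. Main steps:**

(1) Evaluate $F_k=F(x_k)$ and $F_k'=F'(x_k)$. If $F_k=0$, stop.

(2) Solve $F_k'd_k=-F_k$.

(3) Take $\alpha_k=1$ if $L\|F_k\|\le\alpha/4$, and $\alpha_k=\alpha$ otherwise. Put $y_k=\Pi(x_k+\alpha_kd_k)$.

(4) With $\beta_k=\min\{\frac12,L\|F_k\|\}$, put $x_{k+1}=\beta_kx_k+(1-\beta_k)y_k$. Increase $k$ by one and return to (1).

**Remark** Since $\beta_k>0$, all iterates are interior points. Projection followed by a step back from the boundary is a known construction [3]. What is new is the region in which it is proved to work.

## 3 Convergence Analysis

Throughout, $0<\varepsilon\le1$, $L>0$ and $w=\min_i(u_i-l_i)\in(0,\infty]$. Balls $B(x,r)$ are closed. The constants $C$ and those in $O(\cdot)$ are absolute unless a dependence is indicated. We use one or the other of the following assumptions.

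**Assumption 1** $F$ has a root $x^*\in\Omega$, and (1.2) holds on $\Omega$.

**Assumption 2** $F$ is defined on $\mathbf R^n$ and has a root $x^*\in\Omega$, and (1.2) holds on $\mathbf R^n$.

Lemmas 3.1–3.3 hold on any box $\Omega$ on which (1.2) holds, including $\mathbf R^n$ itself. A *chord* is a pair of distinct points $p,q\in\Omega$. Its *direction* is $(q-p)/\|q-p\|$ and its *slope* is

$$[p,q]=\frac{F(q)-F(p)}{\|q-p\|}.$$

By convexity, every slope has norm at most $e^{\varepsilon/2}$. Let $\mu(r)$ be the infimum of $\|[p,q]\|$ over chords of length at most $r$. We call $r>0$ *regular* if $r\le w$ and $\mu(8r)\ge1-\varepsilon$.

Two elementary facts will be used. If a chord is cut into $k$ equal pieces with slopes $t_i$, its slope is their mean $\bar t$, and

$$\|\bar t\|^2=\frac1k\sum_i\|t_i\|^2-\frac1k\sum_i\|t_i-\bar t\|^2.\tag{3.1}$$

Also, $\|a-b\|^2\ge4\|a\|\|b\|\sin^2(\frac12\angle(a,b))$. For small $\varepsilon$ and vectors of norm $1+O(\varepsilon)$, this gives

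$$\angle(a,b)\le\big(1+O(\varepsilon+\|a-b\|^2)\big)\|a-b\|.\tag{3.2}$$

The first lemma shows that $F$ nearly preserves affine relations at a regular scale, even at a corner of the box.

**Lemma 3.1** Let $\varepsilon\le\frac12$, let $r$ be regular, and put $S=\Omega\cap B(x,4r)$ with $x\in\Omega$.

(a) For $p,q,p',q'\in S$,
$$\langle F(q)-F(p),F(q')-F(p')\rangle=\langle q-p,q'-p'\rangle+O(\varepsilon r^2).$$

(b) For every unit vector $\nu$, some chord of length $r$ in $\Omega\cap B(x,r)$ has as its slope a positive multiple of $\nu$.

(c) If $p_j\in S$, $\sum c_j=0$ and $\sum c_jp_j=0$, then $\|\sum c_jF(p_j)\|\le C\varepsilon r\sum|c_j|$.

(d) Two chords in $S$ with the same direction and lengths at least $r/2$ have slopes differing by $O(\varepsilon)$.

**Proof** On $S$, the map $F$ changes squared distances by $O(\varepsilon r^2)$. So (a) follows from

$$2\langle q-p,q'-p'\rangle=\|q-p'\|^2+\|p-q'\|^2-\|q-q'\|^2-\|p-p'\|^2.$$

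For a unit vector $\xi$, let $y(\xi)$ be the projection of $x$ onto the box

$$\{y\mid l_i+r|\xi_i|/2\le y_i\le u_i-r|\xi_i|/2\ \text{ for all } i\},$$

which is nonempty since $r\le w$. The function $y(\xi)$ is continuous and even, and $\|y(\xi)-x\|\le r/2$. Hence the points $y(\xi)\pm r\xi/2$ lie in $\Omega\cap B(x,r)$. The normalized slope of this chord is an odd continuous map of the unit sphere to itself. If it omitted $\nu$, it would omit $-\nu$. Its projection onto $\nu^\perp$ would then be an odd map with no zero, contrary to the Borsuk–Ulam theorem. This proves (b).

For (c), let $Z=\sum c_j(F(p_j)-F(x))$ be nonzero, and take the chord $p,q$ given by (b) for $\nu=Z/\|Z\|$. By (a),

$$\tfrac r2\|Z\|\le\langle Z,F(q)-F(p)\rangle\le C\varepsilon r^2\sum|c_j|.$$

Part (d) is a special case of (c). □

The next lemma shows that all the scales we need are regular. The point is that doubling the scale costs only $O(\varepsilon^2)$. For $R>0$, write

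$$\omega=\varepsilon\ln(2+LR)+\varepsilon^{1/3}.$$

**Lemma 3.2** There is an absolute $\omega_0>0$ such that, if $\omega\le\omega_0$, every $r\le\min\{w,R\}$ is regular and

$$\mu(8r)^2\ge1-\varepsilon-C\omega\varepsilon.\tag{3.3}$$

Moreover, $[x,x+rv]=F'(x)v+O(\omega)$ for every chord of such a length $r$ and direction $v$.

**Proof** Let $J\ge0$ be the least integer with $2^{-J}Lr\le\varepsilon^2$, and put $r_j=2^{j-J}r$. Then $(J+1)\varepsilon=O(\omega)$. A chord from $p$ with direction $v$ and length at most $8r_0$ has slope $F'(p)v+O(\varepsilon^2)$. Thus $\mu(8r_0)^2\ge1-\varepsilon-C\varepsilon^2$.

Suppose that $r_j$ is regular. Cut a chord of length in $(8r_j,16r_j]$ into four equal pieces. Consecutive slopes differ by $O(\varepsilon)$, by Lemma 3.1(d) at their common endpoint. So (3.1) gives

$$\mu(8r_{j+1})^2\ge\mu(8r_j)^2-C\varepsilon^2.$$

For small $\omega_0$, the number $1-\varepsilon-C(J+1)\varepsilon^2$ is at least $(1-\varepsilon)^2$. The induction therefore continues up to $r_J=r$ and proves regularity and (3.3).

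Finally, the slopes $[x,x+r_jv]$ change by $O(\varepsilon)$ at each of the $J$ steps, which gives the last assertion. □

We now show that the image of a segment bends by at most about $\varepsilon/w$ per unit length. We read $\sin\theta/\theta$ as $1$ at $\theta=0$.

**Lemma 3.3** Let $x,y\in\Omega$, $0<\rho=\|y-x\|\le R$ and $v=(y-x)/\rho$. If $\theta=\varepsilon\rho/w\le\pi$, then

$$\langle[x,y],F'(x)v\rangle\ge\frac{\sin\theta}{\theta}-C\omega.\tag{3.4}$$

**Proof** By enlarging $C$, we may assume that $\omega$ is small. If $\rho\le w$, Lemma 3.2 gives the result. Otherwise $w<R$, so $w$ is regular, and we use Lemma 3.1 with $r=w$. Put

$$N=\lceil\rho/w\rceil,\quad h=\rho/N\in(w/2,w],\quad z_j=x+jhv,\quad t_j=[z_j,z_{j+1}].$$

Then $t_0=F'(x)v+O(\omega)$ and $t_{j+1}-t_j=O(\varepsilon)$. Let $M=\lceil\varepsilon^{-1/3}\rceil\ge2$, so that $1/M$ and $M^2\varepsilon$ are $O(\omega)$. We claim that

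$$\|t_{j+M}-t_j\|\le(1+C\omega)M\theta/N\qquad\text{if } j+M^2\le N.\tag{3.5}$$

Write $t_{j+M}-t_j=\|t_{j+M}-t_j\|\nu$ with $\|\nu\|=1$. Take the chord $p,q$ of length $w$ given by Lemma 3.1(b) at $z_j$. For $0\le i\le M$, define

$$p_i=(1-\tfrac1M)p+\tfrac1Mz_{j+iM},\qquad q_i=(1-\tfrac1M)q+\tfrac1Mz_{j+iM}.$$

These points belong to $\Omega\cap B(z_{j+i},w)$, and $p_i=p_0+ihv$, $q_i=q_0+ihv$. The chords $p_i,q_i$ all have the direction of $p,q$ and the length $W=(1-1/M)w$. Let $V_i=[p_i,q_i]$. Parts (d) and (a) of Lemma 3.1 give

$$V_0=\nu+O(\varepsilon),\qquad \langle V_0,t_j\rangle=\langle V_M,t_{j+M}\rangle+O(\varepsilon).\tag{3.6}$$

Put $P=[p_0,p_M]$ and $Q=[q_0,q_M]$. By Lemma 3.1(d), each is a mean of $M$ slopes within $O(M\varepsilon)$ of $t_{j+M}$. By (3.1) and (3.3), both $\|P\|^2$ and $\|Q\|^2$ lie in $[1-\varepsilon-C\omega\varepsilon,\ e^\varepsilon]$. Hence

$$|\langle Q-P,t_{j+M}\rangle|\le\tfrac12\big|\|Q\|^2-\|P\|^2\big|+O(M^2\varepsilon^2)\le(1+C\omega)\varepsilon.$$

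The definition of slopes gives $W(V_M-V_0)=Mh(Q-P)$. With (3.6), we obtain

$$\|t_{j+M}-t_j\|=\langle V_0-V_M,t_{j+M}\rangle+O(\varepsilon)\le(1+C\omega)\frac{Mh\varepsilon}{w},$$

which is (3.5).

To pass from $t_0$ to any $t_j$, use (3.5) and (3.2) in blocks of $M$ steps for as long as possible. At most $M^2$ single steps remain, and they contribute an angle $O(M^2\varepsilon)$. Thus

$$\angle(t_j,F'(x)v)\le\theta j/N+C\omega.$$

Since the cosine decreases on $[0,\pi]$,

$$\langle[x,y],F'(x)v\rangle\ge\frac1N\sum_{j=0}^{N-1}\cos\frac{\theta j}N-C\omega\ge\frac{\sin\theta}\theta-C\omega.\qquad\square$$

When (1.2) holds on the whole space, the turning is only logarithmic in the length.

**Lemma 3.4** Let (1.2) hold on $\mathbf R^n$. For every $x$, every unit vector $v$ and $0<r\le r'$,

$$\angle\big([x,x+rv],[x,x+r'v]\big)\le(1+C\varepsilon^{1/3})\,\varepsilon\ln(r'/r)+C\varepsilon^{2/3}.\tag{3.7}$$

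**Proof** By Hadamard's theorem [12], a $C^1$ map of $\mathbf R^n$ to itself with uniformly bounded inverse Jacobian is a diffeomorphism. Applying the mean value inequality to $F$ and $F^{-1}$ gives

$$e^{-\varepsilon/2}\le\|[p,q]\|\le e^{\varepsilon/2}\qquad\text{for all }p\ne q.\tag{3.8}$$

So every scale is regular for the box $\mathbf R^n$. We may assume that $\varepsilon$ is small, $x=0$ and $F(0)=0$. Put

$$h=\varepsilon^{1/3},\quad J=\lceil h^{-2}\rceil,\quad T=Jh,\quad r_j=re^{jh},\quad \Delta=[0,r_Jv]-[0,r_0v].$$

By Lemma 3.1(d), multiplying the length of a chord from $0$ by a factor in $[1,e^T]$ changes its slope by $O(\varepsilon T)=O(\varepsilon^{2/3})$. By (3.2) and subdivision of $[\ln r,\ln r']$ into intervals of length $T$, it is enough to prove

$$\|\Delta\|\le(1+Ch)\varepsilon T.\tag{3.9}$$

Write $\Delta=\|\Delta\|\nu$ with $\|\nu\|=1$. By Lemma 3.1(b) and (d), there are a unit vector $\xi\perp v$ and an angle $\phi_0$ such that

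$$\nu=[0,r(v\cos\phi_0+\xi\sin\phi_0)]+O(\varepsilon).$$

Separate the first Fourier harmonics of $F$ on the circles of radius $r_j$ in this plane:

$$G_j(\phi)=r_j^{-1}F\big(r_j(v\cos\phi+\xi\sin\phi)\big)=a_j\cos\phi+b_j\sin\phi+E_j(\phi).$$

Here $E_j$ is orthogonal to $\cos\phi$ and $\sin\phi$. Lemma 3.1(c) gives $G_j(\phi)=G_j(0)\cos\phi+G_j(\pi/2)\sin\phi+O(\varepsilon)$. Therefore $E_j=O(\varepsilon)$, $a_j=G_j(0)+O(\varepsilon)$ and $b_j=G_j(\pi/2)+O(\varepsilon)$. By parts (a) and (d),

$$\begin{gathered}\|a_j\|^2,\|b_j\|^2=1+O(\varepsilon),\qquad\langle a_j,b_j\rangle=O(\varepsilon),\\ \|a_i-a_j\|+\|b_i-b_j\|\le C\varepsilon(1+h|i-j|).\end{gathered}\tag{3.10}$$

Let $I_\pm$ be the mean over $\phi$ of $\|r_{j+1}G_{j+1}(\phi\pm h)-r_jG_j(\phi)\|^2$. For either sign, the two preimage points have squared distance $2r_jr_{j+1}(\cosh h-\cos h)$. So (3.8) implies

$$|I_+-I_-|\le4r_jr_{j+1}(\cosh h-\cos h)\sinh\varepsilon.$$

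On the other hand, orthogonality of the harmonics gives

$$I_+-I_-=2r_jr_{j+1}\Big[\big(\langle a_{j+1},b_j\rangle-\langle b_{j+1},a_j\rangle\big)\sin h+O(\varepsilon^2)\Big].$$

Since $\varepsilon=h^3$, it follows that

$$|\langle a_{j+1}-a_j,b_j\rangle-\langle b_{j+1}-b_j,a_j\rangle|\le2(1+Ch)\varepsilon h.$$

By (3.10), replacing the second factors by $b_0$ and $a_0$ costs $O(\varepsilon^2T)=O(\varepsilon h^2)$. Summing over $j<J$, we get

$$|\langle a_J-a_0,b_0\rangle-\langle b_J-b_0,a_0\rangle|\le2(1+Ch)\varepsilon T.$$

Expanding $\langle a_J,b_J\rangle$ and $\|a_J\|^2$ and using (3.10), we also have

$$\langle a_J-a_0,b_0\rangle+\langle b_J-b_0,a_0\rangle=O(\varepsilon),\qquad\langle a_J-a_0,a_0\rangle=O(\varepsilon).$$

As $hT\ge1$, we conclude that $|\langle a_J-a_0,b_0\rangle|\le(1+Ch)\varepsilon T$. Finally, $\Delta=a_J-a_0+O(\varepsilon)$ and $\nu=a_0\cos\phi_0+b_0\sin\phi_0+O(\varepsilon)$. Taking their inner product proves (3.9). □

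We can now prove convergence to a root.

**Theorem 3.5** For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Let $\alpha=\eta/10$, and suppose that one of these conditions holds:

(I) Assumption 1 holds, $\varepsilon R\le(\pi-\eta)w$ and $\varepsilon\ln(2+LR)\le c_\eta$.

(II) Assumption 2 holds, $\varepsilon\ln(2+LR)\le(\pi-\eta)/2$ and $\varepsilon\le c_\eta$.

Then

$$\langle\nabla f(x),x-x^*\rangle\ge2\alpha\|x-x^*\|^2\qquad\text{for all }x\in\Omega\cap B(x^*,R).\tag{3.11}$$

In particular, $x^*$ is the only KKT point of $\min_\Omega f$ in this ball. If $\|x_0-x^*\|\le R$, the errors $\rho_k=\|x_k-x^*\|$ of Algorithm 2.1 satisfy

$$\rho_{k+1}^2\le(1-\alpha^2/2)\rho_k^2$$

at every step, and $\rho_{k+1}\le2L\rho_k^2$ after $O_\eta(\ln(2+LR))$ steps. For $0<\delta\le\frac12$, the inequality $\|F_k\|\le\delta\|F_0\|$ is reached within $O_\eta(\ln(2+LR)+\ln\ln(4/\delta))$ evaluations.

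**Proof** Let $0<\rho=\|x-x^*\|\le R$ and $v=(x^*-x)/\rho$. The left side of (3.11) equals $\rho^2\langle[x,x^*],F'(x)v\rangle$.

In case (I), apply Lemma 3.3 and note that $\sin\theta/\theta\ge(\sin\eta)/\pi>\eta/4$. In case (II), apply Lemma 3.4 with $r'=\rho$ and $r=\min\{\rho,\varepsilon/L\}$. Since $[x,x+rv]=F'(x)v+O(\varepsilon)$ and $\ln(\rho/r)\le\ln(2+LR)+\ln(1/\varepsilon)$, we get

$$\angle([x,x^*],F'(x)v)\le(\pi-\eta)/2+O(\varepsilon^{1/3}),$$

and $\cos((\pi-\eta)/2)>\eta/4$. In both cases (3.11) follows for small $c_\eta$. We may also assume $\varepsilon\le\alpha/10$.

Suppose that $\rho_k\le R$. From (3.11) and (1.2),

$$\alpha\rho_k\le\|F_k\|\le e^{\varepsilon/2}\rho_k,\qquad\|d_k\|\le e^\varepsilon\rho_k.\tag{3.12}$$

Since $d_k=-((F_k')^TF_k')^{-1}\nabla f(x_k)$, we have

$$\|d_k+\nabla f(x_k)\|\le(e^\varepsilon-1)e^\varepsilon\rho_k\le\alpha\rho_k/2.$$

Thus $\langle d_k,x^*-x_k\rangle\ge\frac32\alpha\rho_k^2$. If $\alpha_k=\alpha$, nonexpansiveness of $\Pi$ gives

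$$\|y_k-x^*\|^2\le(1-3\alpha^2+e^{2\varepsilon}\alpha^2)\rho_k^2\le(1-\alpha^2)\rho_k^2.$$

The linear estimate follows by convexity, because $\beta_k\le\frac12$. If $\alpha_k=1$, then $L\rho_k\le\frac14$ by (3.12), and Taylor's formula gives

$$\rho_{k+1}\le L\|F_k\|\rho_k+\tfrac12e^{\varepsilon/2}L\rho_k^2\le2L\rho_k^2\le\rho_k/2.$$

So the linear estimate holds for all $k$ by induction. After $O_\eta(\ln(2+LR))$ steps we have $L\rho_k\le\alpha/8$, and all further steps are full. Then $\rho_{k+j}\le2^{1-2^j}\rho_k$, and (3.12) gives the stated count. □

## 4 Feasible Methods for Larger Condition Numbers

On the cube $[-1,1]^n$ with $L$ fixed, condition (II) covers $\varepsilon$ up to about $\pi/\ln n$. The next theorem bounds the cost beyond that value. It counts evaluations only, and its internal arithmetic is exponential in $n$. The bound does not involve $L$.

**Theorem 4.1** For each $\eta\in(0,1)$ there is $\varepsilon_\eta>0$ with the following property. Let $\Omega=[-1,1]^n$ with $n\ge4$, let Assumption 2 hold with $\varepsilon\le\varepsilon_\eta$, and let $0<\delta\le\frac12$. A randomized feasible method finds $x\in\Omega$ with $\|F(x)\|\le\delta\|F(0)\|$, with probability at least $2/3$, using at most

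$$C_\eta\,n^2\ln^2(2/\delta)\,\exp\big(ne^{-(\pi-\eta)/\varepsilon}\big)$$

values of $F$.

**Proof** Put $\gamma=\frac15\sin(\eta/8)$. We choose $K\ge8$ large and then $\varepsilon_\eta$ small, both depending only on $\eta$. Let

$$\tau=\max\{n^{-1/2},\ e^{-(\pi-\eta/2)/(2\varepsilon)}\}\le\tfrac12.$$

By Lemma 3.4,

$$\cos\angle([y,y+\tau d],[y,y+d])\ge5\gamma\qquad\text{for all } y \text{ and all } d\ne0.\tag{4.1}$$

We describe one step from a point $x\in\Omega$ with $\rho=\|F(x)\|>0$. By (3.8), $d^*=x^*-x$ has norm $(1+O(\varepsilon))\rho$. Let $\mathcal D$ be a maximal $\rho/K$-separated subset of $(\Omega-x)\cap B(0,2\rho)$. It has at most $(1+4K)^n$ points, and one of them, $d^\circ$, is within $\rho/K$ of $d^*$.

*A score for each candidate.* Put $t=\rho/(K\sqrt n)\le\frac12$ and $s=t/K$. With $g$ a standard Gaussian vector, define

$$Y_d=\Pi\big((1-t)x+\tau d+sg\big),\qquad\Psi(d)=\tau^{-1}\,\mathbf E\,[F(Y_0+\tau d)-F(Y_0)],$$

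$$\psi(d)=-\frac{\langle\Psi(d),F(x)\rangle}{\rho^2},\qquad\varphi(d)=-\frac{\mathbf E\langle F(Y_d)-F(Y_0),F(x)\rangle}{\tau\rho^2}.$$

For $d\in\mathcal D$, both $(1-t)x$ and $(1-t)x+\tau d$ lie in $(1-t)\Omega$. Hence the $i$th component of $Y_d-Y_0-\tau d$ vanishes unless $|g_i|>K$, and its modulus never exceeds $\tau|d_i|$. By Chebyshev's inequality, $\mathbf E\|Y_d-Y_0-\tau d\|^2\le\tau^2\|d\|^2/K^2$. Thus

$$|\varphi(d)-\psi(d)|\le C/K\le\gamma\qquad(d\in\mathcal D).$$

Next, $\mathbf E\|Y_0-x\|\le2\rho/K$ and

$$\|F(Y_0+d^*)-F(Y_0)+F(x)\|\le2e^{\varepsilon/2}\|Y_0-x\|.$$

So (4.1) gives $\psi(d^*)\ge5\gamma-O(\varepsilon+1/K)$. Since $\Psi$ is $e^{\varepsilon/2}$-Lipschitz, we obtain $\varphi(d^\circ)\ge4\gamma$.

*Estimating all scores from the same samples.* Put $a=\tau d/s$, so that $\|a\|^2\le4K^4\tau^2n$. Translating the Gaussian density shows that $\varphi(d)=\mathbf EZ_d$, where

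$$Z_d=-\frac{\langle F(Y_0),F(x)\rangle}{\tau\rho^2}\big(e^{\langle a,g\rangle-\|a\|^2/2}-1\big).$$

One evaluation at $Y_0\in\Omega$ therefore gives a sample of every $Z_d$. We have $\|F(Y_0)\|\le C\rho(1+\|g\|/\sqrt n)$, and the fourth moment of the exponential factor is $e^{6\|a\|^2}$. By the Cauchy–Schwarz inequality,

$$\mathbf EZ_d^2\le Cn\,e^{12K^4\tau^2n}\le V:=C_\eta\,n\exp\big(ne^{-(\pi-\eta)/\varepsilon}\big),$$

provided $12K^4\le e^{\eta/(2\varepsilon)}$.

A mean of $\lceil4V/\gamma^2\rceil$ samples is within $\gamma$ of $\varphi(d)$ with probability at least $3/4$. For $0<p\le\frac13$, let $\hat\varphi(d)$ be the median of $O_\eta(n+\ln(1/p))$ independent such means. By Hoeffding's inequality and a union bound, $|\hat\varphi-\varphi|\le\gamma$ on all of $\mathcal D$ with probability at least $1-p$.

*The step.* Let $\mathcal A=\{d\in\mathcal D\mid\hat\varphi(d)\ge3\gamma\}$. Let $\bar d=\sum\lambda_jd_j$ be the point of least norm in its convex hull, or $0$ if $\mathcal A$ is empty. Move to $x+\bar d\in\Omega$.

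When the estimates are accurate, $d^\circ\in\mathcal A$ and $\psi\ge\gamma$ on $\mathcal A$. Jensen's inequality and Lemma 3.1(a), applied in $\mathbf R^n$ at $Y_0$ with $r=\tau\rho$, give

$$\gamma^2\rho^2\le\Big\|\sum\lambda_j\Psi(d_j)\Big\|^2\le\|\bar d\|^2+O(\varepsilon\rho^2).$$

Minimality of $\bar d$ gives $\|d^\circ-\bar d\|^2\le\|d^\circ\|^2-\|\bar d\|^2$. Therefore

$$\|x+\bar d-x^*\|\le\rho\sqrt{1-\gamma^2+O(\varepsilon+1/K)}+\rho/K\le(1-\gamma^2/4)\|x-x^*\|.$$

Starting from $0$, it suffices to take $I=O_\eta(\ln(2/\delta))$ steps with $p=1/(3I)$. □

The exponential factor disappears when all bounds are one-sided.

**Theorem 4.2** There is an absolute $\varepsilon_0>0$ with the following property. Let $w=\infty$, let Assumption 2 hold with $\varepsilon\le\varepsilon_0$, and let $0<\delta\le\frac12$. From any $x_0\in\Omega$, a deterministic feasible method reaches $\|F(x)\|\le\delta\|F(x_0)\|$ in $O(L\|x_0-x^*\|+\ln(2/\delta))$ evaluations.

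**Proof** Fix $x\in\Omega$ and put $G(d)=F(x+d)-F(x)$. By Lemma 3.1(c) in $\mathbf R^n$,

$$G(d+d')=G(d)+G(d')+O\big(\varepsilon(\|d\|+\|d'\|)\big).\tag{4.2}$$

Since $w=\infty$, the construction in Lemma 3.1(b) gives $p,q\in\Omega\cap B(x,\|d\|)$ with $q-p=d$. By Lemma 3.1(d) in $\mathbf R^n$, the vector $\tilde G(d)=F(q)-F(p)$ equals $G(d)+O(\varepsilon\|d\|)$.

We define recursively a vector $S(b)$ with $\|G(S(b))-b\|\le\|b\|/4$; by (3.8), it then has norm $O(\|b\|)$. If $L\|b\|\le\frac14$, take $S(b)=F'(x)^{-1}b$. Otherwise put

$$d=2S(b/2),\qquad b'=b-\tilde G(d),\qquad S(b)=d+S(b').$$

By (4.2), $\|b'\|\le(\frac14+C\varepsilon)\|b\|\le\|b\|/2$, and the final error is at most $(\frac18+C\varepsilon)\|b\|\le\|b\|/4$. Each call makes two calls of at most half the size, so $S(b)$ costs $O(1+L\|b\|)$ evaluations.

By (3.8), the step $x\mapsto\Pi(x+S(-F(x)))$ at least halves the distance to $x^*$. Summing the costs proves the theorem. □

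## 5 Test Problems

We construct two families of problems showing that the constants above cannot be improved by any feasible method. Let $\Omega=[-1,1]^n$, $n\ge18$ and $m=n-1$. A method may choose each point of $\Omega$ by any measurable rule from its random seed and all previous answers. An answer may include all derivatives of $F$ at the point.

For $\sigma\in\{-1,1\}^m$, let $a_\sigma=(\sigma,0)/\sqrt m$, and let $\mathbf e_n$ be the last coordinate vector. Write

$$x=x^\perp+\sqrt m\,(s\,a_\sigma+t\,\mathbf e_n),\qquad z=s+it,$$

with $x^\perp$ orthogonal to $a_\sigma$ and $\mathbf e_n$. On $\Omega$ we have $|s|\le1$ and $|t|\le m^{-1/2}$.

Let $G$ be a smooth diffeomorphism of the plane with $G(s^*)=iH$, where $0<s^*<1$ and $H\ge\frac12$. Define

$$F_\sigma(x)=x^\perp+\sqrt m\,\big(\operatorname{Re}G(z)\,a_\sigma+(\operatorname{Im}G(z)-H)\,\mathbf e_n\big).\tag{5.1}$$

This is a diffeomorphism of $\mathbf R^n$ whose only root is the interior point $s^*(\sigma,0)$. The singular values of $F_\sigma'$ are those of $G'$ together with ones. Its Lipschitz constant is at most $m^{-1/2}$ times that of $G'$.

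**Lemma 5.1** Suppose that $G$ is the identity near the rectangle $|s|\le b$, $|t|\le m^{-1/2}$. Suppose also that, for every $\sigma$, a feasible method evaluates a point with $\|F_\sigma(x)\|\le\frac12\|F_\sigma(0)\|$ among its first $N$ points with probability at least $2/3$. Then

$$N\ge\tfrac13e^{b^2m/2}.$$

**Proof** Fix the seed and run the method on the affine map $A(x)=x-H\sqrt m\,\mathbf e_n$. The resulting points do not depend on $\sigma$. For uniformly random $\sigma$ and each such point, Hoeffding's inequality [6] gives

$$\Pr(|s|>b)=\Pr\Big(\Big|\sum_{i\le m}\sigma_ix_i\Big|>bm\Big)\le2e^{-b^2m/2}.$$

If all $N$ points have $|s|\le b$, then $F_\sigma=A$ near each of them, and the two runs coincide. Every residual is then at least $H\sqrt m-1>\frac12H\sqrt m=\frac12\|F_\sigma(0)\|$. Averaging over the seed gives $2Ne^{-b^2m/2}\ge2/3$. □

**Problem 1 (a bent strip).** Fix $\eta\in(0,1)$. Choose $b\in(0,\frac1{10})$ with $\pi/(1-3b)<\pi+\eta/4$, and put $s^*=1-b$. Take a smooth function $k$ with compact support in $(b,1-2b)$, symmetric about $s^*/2$, such that $0\le k\le\pi+\eta/4$ and $\int k=\pi$. Put

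$$\vartheta(s)=\int_0^sk,\qquad c(s)=\int_0^se^{i\vartheta}.$$

The curve $c$ consists of two horizontal rays joined by a half turn of strictly increasing height, so it is injective. Since $\vartheta(s^*-s)=\pi-\vartheta(s)$, we have $c(s^*)=iH$, where

$$H=\int_0^{s^*}\sin\vartheta\ge\frac{1}{\max k}\int_0^{s^*}k\sin\vartheta=\frac2{\max k}>\frac12.$$

The map $s+it\mapsto c(s)+ite^{i\vartheta(s)}$ embeds a sufficiently thin closed elliptical disc $E$ with major axis $[-2,2]$. On a small closed disc $E'$ about $iH$, take the translation $z\mapsto z+iH-s^*$. The two discs are disjoint, and so are their images.

The disc theorem [5, Chapter 8, Section 3] states that two orientation preserving embeddings of a closed disc in a connected oriented surface without boundary differ by a compactly supported diffeomorphism. Apply it first in the plane, and then in the complement of the image of $E$. We obtain a diffeomorphism $G$, depending only on $\eta$, that extends both maps and is the identity outside a compact set.

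For large $n$, the rectangle $|s|\le1$, $|t|\le m^{-1/2}$ lies inside $E$. There the singular values of $G'$ are $1$ and $1-tk(s)$. Hence $F_\sigma$ satisfies Assumption 1 with

$$\varepsilon=(2\pi+\eta)/\sqrt n,\qquad L=O_\eta(n^{-1/2}).$$

Lemma 5.1 applies with $b$ depending only on $\eta$. The condition number of $F_\sigma$ on all of $\mathbf R^n$ is also bounded in terms of $\eta$.

**Problem 2 (a spiral).** Let $0<\varepsilon\le1$ and $s^*=H=\frac12$. Choose a smooth function $\chi$ supported in $[-\pi/(2\varepsilon)-1,0]$, with $0\le\chi\le1$, $|\chi'|\le C$ and $\int\chi=\pi/(2\varepsilon)$. Put

$$G(z)=z\exp\Big(i\varepsilon\int_{-\infty}^{\ln(2|z|)}\chi\Big),\qquad b=\tfrac14e^{-1-\pi/(2\varepsilon)}.$$

Then $G(z)=z$ for $|z|\le2b$, and $G(z)=iz$ for $|z|\ge\frac12$. In orthonormal polar frames, $G'$ is a shear of size $\varepsilon\chi$. Its singular values are $\lambda$ and $1/\lambda$, where

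$$\lambda-1/\lambda=\varepsilon\chi\le2\sinh(\varepsilon/2).$$

Also $\|G''\|\le C/b$. Writing $\Lambda=ne^{-\pi/\varepsilon}$, we see that $F_\sigma$ satisfies Assumption 2 with this $\varepsilon$ and $L=O(\Lambda^{-1/2})$. When $\Lambda$ exceeds an absolute constant, $m^{-1/2}\le b$, and Lemma 5.1 gives

$$N\ge\tfrac13\exp\big(\Lambda/(64e^2)\big).\tag{5.2}$$

**Remark** In both problems, the undamped Newton iterates for $G(z)=iH$ from $z=0$ are $iH$ and then $s^*$. So Newton's method for $F_\sigma$, started at the centre, visits $H\sqrt m\,\mathbf e_n\notin\Omega$ and then lands exactly on the root.

We now combine the upper and lower bounds. Fix $L>0$, and let $0<\delta\le\frac12$. For $j=1,2$, let $N_j(n,\varepsilon,\delta)$ be the least number of evaluations with which some randomized feasible method reaches $\|F(x)\|\le\delta\|F(0)\|$, with probability at least $2/3$, for every $F$ satisfying Assumption $j$ with $\Omega=[-1,1]^n$.

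**Theorem 5.2** Fix $L>0$ and $\eta\in(0,1)$. There are $C,c>0$, depending only on $L$ and $\eta$, such that (a) and (b) hold for all sufficiently large $n$.

(a) Under Assumption 1,

$$\begin{aligned}N_1&\le C\big(\ln n+\ln\ln(4/\delta)\big)&&\text{if }\varepsilon\le(2\pi-\eta)/\sqrt n,\\ N_1&\ge e^{cn}&&\text{if }\varepsilon\ge(2\pi+\eta)/\sqrt n.\end{aligned}$$

(b) Under Assumption 2,

$$\begin{aligned}N_2&\le C\big(\ln n+\ln\ln(4/\delta)\big)&&\text{if }\varepsilon\le(\pi-\eta)/\ln n,\\ N_2&\ge\exp\big(c\,n^{\eta/(\pi+\eta)}\big)&&\text{if }\varepsilon\ge(\pi+\eta)/\ln n.\end{aligned}$$

Both upper bounds are achieved by the deterministic Algorithm 2.1 with $x_0=0$.

(c) Fix $\delta$, and fix $\varepsilon$ sufficiently small in terms of $\eta$. Then, for all sufficiently large $n$,

$$ne^{-(\pi+\eta)/\varepsilon}\le\ln N_2\le ne^{-(\pi-\eta)/\varepsilon}.$$

**Proof** For the upper bounds in (a) and (b), apply Theorem 3.5 with $w=2$, $R=\sqrt n$ and $\eta/2$ in place of $\eta$. In (a), we have $\varepsilon R\le(\pi-\eta/2)w$ and $\varepsilon\ln(2+L\sqrt n)\to0$, so (I) holds. In (b), we have $\varepsilon\to0$ and $\varepsilon\ln(2+L\sqrt n)\le(\pi-\eta)/2+o(1)$, so (II) holds.

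The problem classes grow with $\varepsilon$. The lower bound in (a) therefore follows from Problem 1. The one in (b) follows from (5.2) at $\varepsilon=(\pi+\eta)/\ln n$, where $\Lambda=n^{\eta/(\pi+\eta)}$. In both cases the Lipschitz constants of the examples tend to zero, so they are eventually below the prescribed $L$.

In (c), the lower bound follows from (5.2) once $e^{-\eta/\varepsilon}<1/(64e^2)$. The upper bound follows from Theorem 4.1 with $\eta/2$ in place of $\eta$, since the polynomial factor is absorbed for large $n$. □
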